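\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Power of Waiting under Load: Optimally Competitive Replication for Age-of-Information plus Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Pull model of Sang, Li, and Ji, a user lowers its Age-of-Information (AoI) by collecting several responses to a replicated request. When users share the servers, each extra response takes capacity from someone else. We study this setting with no knowledge of the requests, the updates, or the service. The cost is the total AoI plus $\gamma>0$ times the total latency. We assume that every server can answer every request, and that the instants at which a server can deliver do not depend on the schedule, as with exponential response times and free cancellation. We give a randomized \emph{Latest Deadline First} (LDF) scheme whose expected cost on every input is at most $1/(1-(1+1/\gamma)^{-\gamma})$ times the offline optimum. This ratio is $2$ for $\gamma=1$. It cannot be improved even for a single request, so load does not raise the optimal competitive ratio at all. Multiple responses are essential: with ages in $[1,\Phi]$, a constant ratio is possible if and only if a request may receive $\Omega(\log\Phi)$ responses. For Poisson requests at a fixed load, identical exponential servers, and i.i.d.\ stationary updating processes with finite mean age, LDF attains the minimum possible AoI with vanishing latency as the number of servers grows. The competitive bound extends, with an additive term, to unknown response time distributions with nondecreasing hazard rates.
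\end{abstract}

\section{Introduction}\label{sec:intro}
Quote services, fare aggregators, and replicated databases answer queries from copies of the data that are refreshed at different moments. Their users want answers that are both prompt and recent. How recent an answer is can be measured by the \emph{Age-of-Information (AoI)}, the time since the update on which it is based~\cite{kaul}.

Sang, Li, and Ji~\cite{sang} introduced the \emph{Pull} model for such services. A user replicates a request to $n$ servers and keeps the freshest of the first $k$ responses. For Poisson updates and exponential response times they found the best $k$, which grows like $\sqrt n$. They asked for dynamic replication schemes that need no knowledge of the updating process or the response time distribution. Li et al.~\cite{li} later used bandit algorithms to learn a good fixed $k$.

In both works a request has the servers to itself. If requests share the servers, waiting for $k$ responses multiplies the load by $k$, and even $k=2$ is unstable above half load. \emph{We ask whether waiting for more than one response is still useful under load, and how to do it without knowing the system.}

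The closest guarantee that we know is for a single request. Deciding when to stop is then a ski rental problem with a falling purchase price. Chawla et al.~\cite[Lemma~3.1]{chawla} solve it with competitive ratio $e/(e-1)$, building on Karlin et al.~\cite{kmmo}. Tseng and Hsu~\cite{tseng} reach this ratio asymptotically for one device that pays for its downloads. With many requests, Sun, Koksal, and Shroff~\cite{sun} optimize replication for latency alone, and Liu and Ji~\cite{liu} analyze threshold policies for a single server that handles both updates and queries. Kulkarni and Munagala~\cite{km} minimize latency plus a time-varying processing cost when each job is processed once, and their constant ratios rely on extra server speed. In matching with delays~\cite{emek}, both sides can wait and matches are final. Here, unused service is lost and responses can be replaced.

To see what load changes, suppose that a burst of requests finds only stale servers. Answering at once is a mistake if an update is imminent. Holding the burst back wastes capacity, and if traffic then arrives at the full service rate, the backlog never clears. A second response offers a way out. The stale servers answer now, and each user holds its answer for a while in case spare capacity can improve it. \emph{The difficulty is that a response must be addressed to one user before anyone knows who will end up needing it.} We show that a simple rule always addresses it correctly. Each response sets a deadline that grows with its age, and the servers work for the request whose deadline is \emph{latest}.

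Our contributions are as follows. They assume full replication and, apart from the last, delivery instants that do not depend on the schedule. \emph{First}, we determine the optimal competitive ratio for AoI plus weighted latency, for both randomized and deterministic schemes. It holds at any load, without extra speed, and equals the ratio for one request. \emph{Second}, we show that no fixed number of responses per request gives a bounded ratio. The number needed is logarithmic in the range of the ages. \emph{Third}, for Poisson traffic and i.i.d.\ stationary servers, we find the minimum AoI in the many-server limit and attain it knowing only $n$. \emph{Fourth}, we treat unknown response time distributions with nondecreasing hazard rates, at an additive cost proportional to the mean response time.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:ldf} analyzes the scheme exactly, and Section~\ref{sec:opt} proves its optimality. Sections~\ref{sec:k} and~\ref{sec:stat} treat the number of responses and the stationary system. Extensions, numerical values, and conclusions are in Sections~\ref{sec:ext}--\ref{sec:con}.

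\section{System Model}\label{sec:model}
There are $n$ servers, each able to answer any request. Let $u_i(t)$ be the time of the latest update of server $i$ up to time $t$, and let $\Delta_i(t)=t-u_i(t)$ be its age. Requests $j=1,\dots,N$ arrive at times $s_j\ge0$. A response is of use only to the request for which it was produced.

Service is described by \emph{opportunities} $m=1,2,\dots$, finitely many in any bounded interval. At opportunity $m$, which occurs at time $t_m$, one server $i$ can deliver one response. This response has age $a_m=\Delta_i(t_m)$ and timestamp $t_m-a_m$. An unused opportunity is lost. The requests, updates, and opportunities form the \emph{input}, which is arbitrary but fixed in advance.

This covers exponential response times with free cancellation. By memorylessness, a server of rate $\mu_i$ loses nothing by switching requests or by restarting after an update, so its opportunities form a Poisson process of rate $\mu_i$. The model also covers time-varying rates, outages, and slotted links with arbitrary erasures.

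A request is \emph{pending} from its arrival until it stops. A \emph{scheme} gives each opportunity to at most one pending request. It also chooses the time $f_j$ at which request $j$ stops, by which time $j$ must hold a response. Simultaneous events are taken in the order: updates, arrivals, opportunities, stops. As in~\cite{sang}, the user's AoI $\Delta(j)$ is $f_j$ minus the largest timestamp it has received. For a weight $\gamma>0$, the cost is
\begin{equation}\label{eq:cost}
J=\sum_{j=1}^N\big[\Delta(j)+\gamma\,(f_j-s_j)\big],
\end{equation}
and $J=\infty$ if some request never stops. Latency must be charged because updates continue while requests queue. Otherwise a request could wait as long as it liked for a perfectly fresh response.

An \emph{assignment} is an injective map $\sigma$ from requests to opportunities with $t_{\sigma(j)}\ge s_j$. We consider only inputs that have one. Define
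\[
L(\sigma)=\sum_j(t_{\sigma(j)}-s_j),\qquad A(\sigma)=\sum_j a_{\sigma(j)},
\]
\begin{equation}\label{eq:W}
W(x)=\min_\sigma\,[L(\sigma)+xA(\sigma)],\qquad x\ge0 .
\end{equation}
Only finitely many assignments have $L(\sigma)$ below a given bound. Hence, on any bounded interval, $W$ is a minimum of finitely many linear functions. A scheme that knows the input needs one response per request and stops on receiving it. The offline optimum is therefore
\begin{equation}\label{eq:opt}
\OPT=\gamma\,W(1/\gamma).
\end{equation}

An \emph{online} scheme sees the input only up to the current event. It is \emph{$C$-competitive} if $\bE[J]\le C\cdot\OPT$ on every input, where the expectation is over its own random choices. Two questions arise. \emph{What is the smallest achievable $C$? How many responses per request does a constant $C$ require?}

\section{Total AoI and Latency}\label{sec:ldf}
We begin by defining the scheme and computing its performance on every input. Fix $x\ge0$ and give opportunity $m$ the label
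\begin{equation}\label{eq:label}
d_m=t_m+x\,a_m .
\end{equation}
\emph{Latest Deadline First}, or LDF$(x)$, has three rules.
\begin{enumerate}
\item A new request has deadline $\infty$.
\item At opportunity $m$, take the pending request with the latest deadline, breaking ties in order of arrival. If $d_m$ is strictly earlier than this deadline, deliver the response and change the deadline to $d_m$.
\item A request stops when its deadline is reached.
\end{enumerate}
The request chosen in rule~2 does not depend on the opportunity. So a server need not know when its next opportunity will come. Server $i$ simply works on that request while $t+x\Delta_i(t)$ is below its deadline.

The following lemma is the key step. Let $Q(y)=\#\{j:s_j\le y<f_j\}$ be the number of requests pending at time $y$. A \emph{partial} assignment may leave a request $j$ unassigned, in which case we set $d_{\sigma(j)}=\infty$. The lemma also applies to infinitely many requests, provided that finitely many arrive in any bounded interval.

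\begin{lemma}\label{lem:key}
Under LDF$(x)$, for every $y\ge0$,
\begin{equation}\label{eq:Q}
\begin{split}
Q(y)=\max_{v\ge0}\big[&\#\{j:v\le s_j\le y\}\\
&-\#\{m:t_m\ge v,\ d_m\le y\}\big].
\end{split}
\end{equation}
Moreover, every partial assignment $\sigma$ satisfies
\begin{equation}\label{eq:dom}
Q(y)\le\#\{j:s_j\le y<d_{\sigma(j)}\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $y$, and call opportunity $m$ \emph{early} if $d_m\le y$. Early opportunities occur by time $y$, since $t_m\le d_m$. Go through the events up to time $y$ in order. Let $Z$ count the requests that have arrived and whose current deadline exceeds $y$. All of them are pending, and the final value of $Z$ is $Q(y)$.

An arrival raises $Z$ by one, and a stop does not change it. An opportunity that is not early does not change it either, because it can only replace a deadline above $y$ by another one above $y$. Now take an early opportunity. If $Z=0$, then $Z$ remains zero. If $Z>0$, the latest deadline exceeds $y$ and hence exceeds $d_m$. It is replaced by $d_m$, so $Z$ falls by one.

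Thus $Z$ is the length of a work-conserving queue that is served at the early opportunities only. Unrolling this recursion, its final value is the largest excess of arrivals over early opportunities in a suffix of the event sequence, the empty suffix included. A maximizing nonempty suffix can be taken to start with all the arrivals at some time $v$. This gives Eq.~\eqref{eq:Q}, where $v>y$ represents the empty suffix.

For Eq.~\eqref{eq:dom}, fix $v$. The requests with $v\le s_j\le y$ and $d_{\sigma(j)}\le y$ use distinct opportunities with $t_m\ge v$ and $d_m\le y$. So the right-hand side of Eq.~\eqref{eq:dom} is at least the bracket in Eq.~\eqref{eq:Q}.
\end{proof}

Let $\sigma_x$ map each request to the last response it receives under LDF$(x)$, so that $f_j=d_{\sigma_x(j)}$.

\begin{theorem}\label{thm:exact}
On every input, $\sigma_x$ attains the offline minimum in Eq.~\eqref{eq:W}, and LDF$(x)$ has
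\begin{equation}\label{eq:exact}
\sum_j(f_j-s_j)=W(x),\quad \sum_j\Delta(j)=(1+x)A(\sigma_x).
\end{equation}
Moreover, $A(\sigma_x)=W'(x)$ at every $x>0$ where $W$ is differentiable.
\end{theorem}

\begin{proof}
Integrating Eq.~\eqref{eq:dom} over $y$ gives, for every assignment $\sigma$,
\[
\sum_j(f_j-s_j)\le\sum_j(d_{\sigma(j)}-s_j)=L(\sigma)+xA(\sigma).
\]
So every request stops, and $\sigma_x$ is an assignment. Equality holds for $\sigma=\sigma_x$. This proves the optimality of $\sigma_x$ and the first formula.

If a request receives $m'$ after $m$, then $t_{m'}\ge t_m$ and $d_{m'}<d_m$. Hence
\begin{equation}\label{eq:decr}
a_{m'}<a_m ,
\end{equation}
and $m'$ has the larger timestamp. The last response $m$ of request $j$ is therefore its freshest, and
\begin{equation}\label{eq:one}
\Delta(j)=d_m-(t_m-a_m)=(1+x)a_m .
\end{equation}
This gives the second formula. Finally, the line $z\mapsto L(\sigma_x)+zA(\sigma_x)$ lies above $W$ and touches it at $x$. Its slope is thus $W'(x)$ when the derivative exists.
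\end{proof}

\emph{Remark.} Rule~2 can be read as the classical greedy exchange in a transversal matroid. Such exchanges are familiar from online allocation with cancellation or free disposal~\cite{bhk,feldman}. In general an exchange reassigns earlier elements, which is impossible here because a delivered response cannot be moved. Lemma~\ref{lem:key} shows that no reassignment is needed, and that no request stops too soon.

\section{Optimal Replication Scheme}\label{sec:opt}
We now answer the first question. Put
\[
e_\gamma=(1+1/\gamma)^\gamma,\qquad c_\gamma=\frac{e_\gamma}{e_\gamma-1}.
\]
\emph{Randomized LDF} draws one value $x\in[0,1/\gamma]$ with density $\gamma(1+x)^{\gamma-1}/(e_\gamma-1)$ and runs LDF$(x)$ for all requests. For $\gamma=1$, $x$ is uniform on $[0,1]$. Averaging over one random threshold follows Karlin, Kenyon, and Randall~\cite{kkr}. Constants of the form $c_\gamma$ and the style of the lower bound below go back to~\cite{kmmo}.

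\begin{theorem}\label{thm:opt}
Let $\gamma>0$.

(i) On every input, randomized LDF has
\begin{equation}\label{eq:main}
\bE[J]=c_\gamma\,\OPT-\frac{\gamma\,W(0)}{e_\gamma-1}\le c_\gamma\,\OPT .
\end{equation}

(ii) LDF$(1/\gamma)$ is $(2+1/\gamma)$-competitive.

(iii) No online scheme has a ratio below $c_\gamma$, and no deterministic one has a ratio below $2+1/\gamma$, even with one request and one server.
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:exact}, LDF$(x)$ costs $\gamma W(x)+(1+x)W'(x)$ for all but finitely many $x\in[0,1/\gamma]$. Multiplied by $(1+x)^{\gamma-1}$, this is the derivative of the absolutely continuous function $(1+x)^\gamma W(x)$. Hence
\[
\bE[J]=\frac{\gamma}{e_\gamma-1}\big[e_\gamma W(1/\gamma)-W(0)\big],
\]
and Eq.~\eqref{eq:opt} gives the claim.

(ii) For $x=1/\gamma$, the latency term is $\gamma W(x)=\OPT$. Also $A(\sigma_x)\le W(x)/x=\OPT$, so the AoI term is at most $(1+1/\gamma)\OPT$.

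(iii) One request arrives at time $0$. There is an opportunity of age $1$ at time $0$, and one of age $0$ at time $\theta>0$. Then $\OPT=\min\{1,\gamma\theta\}$. A deterministic scheme has a time $z\in[0,\infty]$ at which it stops if the second opportunity has not come. It pays $1+(1+\gamma)z$ if $\theta>z$, and at least $\gamma\theta$ otherwise.

Draw $\theta$ with $\bP(\theta>t)=(1+t)^{-\gamma-1}$. Then $\gamma\,\bE[\min\{\theta,z\}]=1-(1+z)^{-\gamma}$. So the expected cost is at least
\[
\gamma\,\bE[\min\{\theta,z\}]+(1+z)\bP(\theta>z)=1
\]
for every $z$, where the second term is zero for $z=\infty$. On the other hand, $\bE[\OPT]=\gamma\,\bE[\min\{\theta,1/\gamma\}]=1/c_\gamma$. Averaging over the scheme's random choices gives the first bound.

For a deterministic scheme with $0<z<\infty$, let $\theta\downarrow z$. The ratio tends to $(1+(1+\gamma)z)/\min\{1,\gamma z\}\ge2+1/\gamma$. For $z=0$ and $z=\infty$ it is unbounded.
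\end{proof}

\emph{Remark.} The term $W(0)$ is the minimum possible total latency. When this unavoidable latency makes up most of $\OPT$, Eq.~\eqref{eq:main} shows that the ratio is close to $1$.

\section{Number of Responses}\label{sec:k}
We turn to the second question. Consider inputs with any number of servers in which all ages $a_m$ lie in a known range $[1,\Phi]$. Let $C_k(\Phi)$ be the best ratio among online schemes, randomized or not, that deliver at most $k$ responses to each request.

\begin{theorem}\label{thm:k}
Let $\beta=\min\{1,\gamma\}/(12(1+\gamma))$. For all $k\ge1$ and $\Phi\ge1$,
\[
\beta\left\lfloor\frac{\Phi^{1/(2k)}}{10}\right\rfloor\le C_k(\Phi)\le c_\gamma\,\Phi^{1/k}.
\]
The lower bound holds even if all servers are known to deliver at the same constant rate.
\end{theorem}

\begin{proof}
For the upper bound, round each age up to the nearest of $\Phi^{1/k},\Phi^{2/k},\dots,\Phi$, and run randomized LDF on the rounded ages. Theorems~\ref{thm:exact} and~\ref{thm:opt}(i) use only that the $a_m$ are nonnegative, so they still apply. By Eq.~\eqref{eq:decr}, a request receives at most $k$ responses. The true cost is at most the rounded cost, and rounding raises $\OPT$ by a factor of at most $\Phi^{1/k}$.

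For the lower bound, let $G=2k$ and $K=\lfloor\Phi^{1/G}/10\rfloor$. We may assume $K\ge1$. We use a standard device from latency lower bounds: a stream of requests at the full service rate keeps any backlog in place.

\emph{Inputs.} Every server has opportunities at times $2,4,6,\dots$. A batch of $q=K5^G$ requests arrives at time $0$. For $g=1,\dots,G$, group $g$ has $5^{G-g}$ servers, each with age $B_g=2qK^{G-g}$ at time $0$. Thus $nK<q/4$. Put $T_g=2K5^g\le B_g$. By time $T_g$, group $g$ has had exactly $q$ opportunities, and groups $g+1,\dots,G$ together have had fewer than $q/4$.

In input $I_g$, there are no updates and no further requests up to time $T_g$. After $T_g$, all servers are updated at every odd time, and $n$ requests arrive at each even time in $(T_g,T_g+KB_g]$. All ages $a_m$ lie between $1$ and $2B_1=4(5K)^G\le\Phi$. Serving the batch from group $g$ and the later requests on arrival gives
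\[
\begin{split}
\OPT(I_g)&\le q\big(B_g+(1+\gamma)T_g\big)+nKB_g/2\\
&\le3(1+\gamma)\,qB_g .
\end{split}
\]

\emph{Cost of a scheme on $I_g$.} Let $U_g$ be the number of batch requests that have no response from groups $g,\dots,G$ by time $T_g$. Suppose that $U'$ of them receive a response after $T_g$. Each of the other $U_g-U'$ either never stops or uses a response from a group below $g$. In the latter case its AoI is at least $B_{g-1}=KB_g$.

For $y\in[T_g,T_g+KB_g]$, the interval $(T_g,y]$ contains as many arrivals as opportunities. Each of these arrivals, and each of the $U'$ requests, takes an opportunity after $T_g$ before it stops. So at least $U'$ requests are pending at time $y$, and the total latency is at least $U'KB_g$. Altogether,
\[
J\ge\min\{1,\gamma\}\,U_g\,KB_g .
\]

\emph{Counting responses.} Suppose that the scheme is $\beta K$-competitive. The last two displays give $\bE[U_g]\le q/4$ on $I_g$. By time $T_g$, group $g$ delivers more than $q-U_g-q/4$ responses to the batch, hence more than $q/2$ in expectation. Inputs $I_g$ and $I_G$ agree up to time $T_g$, so this holds on $I_G$ for every $g$. On $I_G$ the batch therefore receives more than $Gq/2=kq$ responses in expectation, a contradiction.
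\end{proof}

\emph{Remark.} For fixed $\gamma$, the ratio $C_k(\Phi)$ stays bounded as $\Phi\to\infty$ if and only if $k=\Omega(\log\Phi)$. The case $k=1$ includes every dispatcher that sends each request to a single server. No such dispatcher has a bounded ratio, even if it sees all current ages and may delay requests.

\section{Expected AoI}\label{sec:stat}
We now add traffic to the stochastic setting of~\cite{sang}. Requests arrive on $[0,\infty)$ as a Poisson process of rate $\Lambda$. Each server has Poisson opportunities of rate $\mu$, and the load is $\rho=\Lambda/(n\mu)\in(0,1)$. The age processes $\Delta_i(\cdot)$ are stationary and i.i.d.\ across servers, with a marginal distribution function $F$ of finite mean. All these processes are independent. Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered ages at a fixed time.

A scheme is \emph{stable} if $\bE[Q(T)]/T\to0$. Its average AoI and average latency are
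\[
\begin{split}
\bar\Delta&=\limsup_{T\to\infty}\frac1{\Lambda T}\,\bE\sum_{j:f_j\le T}\Delta(j),\\
\bar D&=\limsup_{T\to\infty}\frac1{\Lambda T}\,\bE\int_0^TQ(y)\,dy .
\end{split}
\]

\begin{theorem}\label{thm:stat}
(i) Every stable scheme, even an offline one, has
\begin{equation}\label{eq:star}
\bar\Delta\ge\Delta^*\triangleq\frac1\rho\int_0^\infty(\rho-F(a))^+\,da .
\end{equation}

(ii) For $x>0$, LDF$(x)$ is stable and has $\bar\Delta\le(1+1/x)\bar D$. For every integer $h$ with $\rho n<h\le n$, it has
\begin{equation}\label{eq:D}
\bar D\le\frac1{\mu(h-\rho n)}+\frac{x}{\rho n}\sum_{i=1}^h\bE[X_{(i)}].
\end{equation}

(iii) For fixed $\rho$, $\mu$, and $F$, LDF$(n^{-1/3})$ has $\bar\Delta\to\Delta^*$ and $\bar D=O(n^{-1/3})$ as $n\to\infty$.
\end{theorem}

\begin{proof}
(i) Let $N_T$ count the requests that stop by time $T$. Let $M_T(a)$ count the opportunities in $[0,T]$ of age at most $a$. A request that uses opportunity $m$ has AoI at least $a_m$, so
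\[
\sum_{j:f_j\le T}\Delta(j)\ge\int_0^\infty(N_T-M_T(a))^+\,da .
\]
We have $\bE[M_T(a)]=n\mu TF(a)$, and stability gives $\bE[N_T]/(\Lambda T)\to1$. Jensen's inequality and Fatou's lemma yield Eq.~\eqref{eq:star}.

(ii) Fix $y$ and condition on the age processes. The opportunities with $d_m\le y$ form a Poisson process on $[0,y]$ of rate $\mu R(t)$, where
\[
R(t)=\#\{i:\Delta_i(t)\le(y-t)/x\}.
\]
Add independent Poisson points at rate $\mu(h-R(t))^+$, and then thin the union to rate exactly $h\mu$. Adding a point lowers the maximum in Eq.~\eqref{eq:Q} by at most one, and deleting a point does not lower it. So $Q(y)$ is at most the number of added points plus the length at time $y$ of an initially empty M/M/1 queue with rates $\Lambda$ and $h\mu$. That queue has mean at most $\Lambda/(h\mu-\Lambda)$.

The quantity $(h-R(t))^+$ counts those among the $h$ smallest ages at time $t$ that exceed $(y-t)/x$. Taking expectations and integrating over $t$ gives
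\[
\bE[Q(y)]\le\frac{\Lambda}{h\mu-\Lambda}+\mu x\sum_{i=1}^h\bE[X_{(i)}].
\]
This proves stability and Eq.~\eqref{eq:D}. A request whose last response is $m$ has latency at least $xa_m$, so Eq.~\eqref{eq:one} gives $\bar\Delta\le(1+1/x)\bar D$.

(iii) Take $h=\lceil\rho n+n^{2/3}\rceil$, which is at most $n$ for large $n$. The first term of Eq.~\eqref{eq:D} is at most $n^{-2/3}/\mu$. With $F_n$ the empirical distribution function of the $n$ ages,
\[
\frac1n\sum_{i=1}^h\bE[X_{(i)}]=\int_0^\infty\bE\big[(h/n-F_n(a))^+\big]\,da .
\]
The integrand tends to $(\rho-F(a))^+$ and is at most $1-F(a)$, so the integral tends to $\rho\Delta^*$. Thus $\bar D\le n^{-1/3}(\Delta^*+o(1))$ and $\bar\Delta\le\Delta^*+o(1)$. Part (i) completes the proof.
\end{proof}

For Poisson updates we also obtain the order of the optimum, uniformly in all four parameters.

\begin{corollary}\label{cor:scale}
Let the updates at each server be Poisson with rate $\lambda$. Then
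\begin{equation}\label{eq:poisson}
\Delta^*=\frac1\lambda\Big(1+\frac{1-\rho}{\rho}\ln(1-\rho)\Big).
\end{equation}
Moreover, let
\[
\Psi=\frac1{n\mu-\Lambda}+\frac1{\sqrt{n\lambda\mu}}+\frac{\rho+1/n}{\lambda}.
\]
Every stable scheme has $\bar\Delta+\bar D\ge\Psi/12$, and LDF$(1)$ has $\bar\Delta+\bar D\le12\Psi$.
\end{corollary}

\begin{proof}
Eq.~\eqref{eq:poisson} is Eq.~\eqref{eq:star} with $F(a)=1-e^{-\lambda a}$.

For the lower bound, $F(a)\le\lambda a$ gives $\bar\Delta\ge\rho/(2\lambda)$. No scheme has fewer pending requests than the M/M/1 queue with rates $\Lambda$ and $n\mu$, so $\bar D\ge1/(n\mu-\Lambda)$. Next, the AoI plus latency of request $j$ is at least
\[
Y_j=\min_{m:t_m\ge s_j}(t_m-s_j+a_m).
\]
Counting opportunities in expectation gives $\bP(Y_j\le z)\le n\lambda\mu z^2/2$. The event $Y_j\le z$ also requires an update in $[s_j-z,s_j+z]$, so $\bP(Y_j\le z)\le2n\lambda z$. Both bounds hold given the arrival times. Hence $Y_j>z$ with probability at least $1/2$ for $z=\max\{1/\sqrt{n\lambda\mu},1/(4n\lambda)\}$, and stability gives $\bar\Delta+\bar D\ge z/2$. Combining these bounds, $\Psi\le(2+2+8)(\bar\Delta+\bar D)$.

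For the upper bound, we first note that Eq.~\eqref{eq:D} remains valid with $\rho$ replaced by any $\rho'\in[\rho,h/n)$. Indeed, run LDF at load $\rho'$, with $Q'(y)$ requests pending, and keep each request independently with probability $\rho/\rho'$. Applying Eq.~\eqref{eq:dom} to the assignment of the kept requests gives $\bE[Q(y)]/\rho\le\bE[Q'(y)]/\rho'$. Exponential order statistics give
\[
\sum_{i=1}^h\bE[X_{(i)}]=\frac1\lambda\sum_{l=0}^{h-1}\frac{h-l}{n-l}\le\frac{h^2}{n\lambda}.
\]
Choose $h=\min\{n,\lceil2\rho n+\sqrt{n\lambda/\mu}\,\rceil\}$ and $\rho'=\max\{\rho,h/(2n)\}$. The first term of Eq.~\eqref{eq:D} is then at most $2/\sqrt{n\lambda\mu}$ if $h<n$, and at most $2/(n\mu-\Lambda)$ if $h=n$. The second is at most
\[
\frac{2h}{n\lambda}\le\frac{4\rho}{\lambda}+\frac2{\sqrt{n\lambda\mu}}+\frac2{n\lambda}.
\]
So $\bar D\le4\Psi$ and $\bar\Delta\le2\bar D\le8\Psi$.
\end{proof}

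\emph{Remark.} For fixed $\lambda$ and $\mu$, the formula of~\cite{sang} gives an optimum of order $1/\sqrt n$. Corollary~\ref{cor:scale} shows that AoI plus latency keeps this order exactly when $\Lambda=O(\sqrt n)$. At a fixed load, the limit $\Delta^*$ is the mean age of the freshest fraction $\rho$ of the servers. LDF reaches it without knowing $\rho$, $\mu$, or $F$.

\section{Extensions}\label{sec:ext}
We vary the service, the cost, and the placement of the data in turn.

\textbf{Non-exponential response times.}
Suppose that a server handles one download at a time and may abort it. A download for request $j$ starts no earlier than $s_j$ and carries the version held at its start. Durations are independent. At server $i$ they have a density with a nondecreasing hazard rate $\eta_i$ and a mean of at most $r$. The uniform and Erlang distributions considered in~\cite{sang} are examples. The requests and updates are arbitrary and fixed.

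We adapt LDF as follows. Every server runs downloads back to back from time $0$ and never aborts. Each \emph{start} is offered to randomized LDF as an opportunity, and an unassigned start runs a dummy download. A request leaves the LDF queue at its deadline. It stops then, or when its last assigned download ends if that is later. This scheme does not use the distributions.

\begin{theorem}\label{thm:ifr}
Let $\pi$ be any scheme that learns the duration of a download only when it ends, and that starts finitely many downloads in any bounded interval. It may know the distributions and all request and update times. Then the adapted LDF has
\[
\bE[J]\le c_\gamma\,\bE[J(\pi)]+(1+\gamma)\,rN .
\]
\end{theorem}

\begin{proof}
Let $I$ be the input whose opportunities are our starts. It is independent of $x$, so randomized LDF has expected cost at most $c_\gamma\bE[\OPT(I)]$ on it. The moment at which a request reaches its deadline is a stopping time. Since hazard rates are nondecreasing, the remainder of its last download then has conditional mean at most $r$. Waiting for it adds at most $(1+\gamma)r$ to the expected cost of the request.

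It remains to couple the two systems so that $\OPT(I)\le J(\pi)$. We compare our starts with the completions of $\pi$, an idea due to Sun, Koksal, and Shroff~\cite{sun}. At server $i$, let $z$ be the elapsed time of our download, and $z'$ that of the download of $\pi$ if there is one. While $z\ge z'$, let both end together at rate $\eta_i(z')$, and let ours end alone at rate $\eta_i(z)-\eta_i(z')$. At all other times, let downloads end separately at their own hazard rates. In each system every download ends at its own hazard rate, so each system has the correct law.

Suppose that under $\pi$ request $j$ stops at time $f$ and uses a download from server $i$ that runs from $b$ to $b'$. If we have no start at $i$ in $(b,b')$, then $z\ge z'$ throughout, so our download also ends at $b'$ and a new one starts. In either case we have a start $t\in(b,b']$ at server $i$. Assign it to $j$. The intervals $(b,b']$ at one server are disjoint, and $t>b\ge s_j$, so this defines an assignment in $I$. Since $t\le f$ and $u_i(t)\ge u_i(b)$,
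\[
\Delta_i(t)+\gamma(t-s_j)\le f-u_i(b)+\gamma(f-s_j).
\]
Summing over $j$ gives $\OPT(I)\le J(\pi)$.
\end{proof}

For response times uniform on $[\frac1{2\mu},\frac3{2\mu}]$, every scheme has $J\ge(1+\gamma)N/(2\mu)$. The bound then becomes a factor of $c_\gamma+2$.

\textbf{Other measures of staleness.}
Let $a_m\ge0$ be any penalty attached to response $m$, such as the number of versions it has missed. Charge each request its latency plus the smallest penalty among its responses. The offline optimum is $W(1)$. By Theorem~\ref{thm:exact} and Eq.~\eqref{eq:decr}, LDF$(x)$ costs $W(x)+W'(x)$ for almost every $x$. Drawing $x$ from $[0,1]$ with density $e^x/(e-1)$ gives the expected cost
\[
\frac{eW(1)-W(0)}{e-1}\le\frac{e}{e-1}\,W(1).
\]
For one request at time $s$, with penalties $\Delta_i(s)$, this cost is exactly the AoI of~\cite{sang}, and the bound is that of~\cite{chawla}. The ratio is optimal already for ski rental~\cite{kmmo}. What is new is that it holds for any number of competing requests.

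\textbf{Partial replication.}
Suppose that each type of request can use only a given set of servers. If any two of these sets are equal or disjoint, the system splits and Theorem~\ref{thm:opt} applies to each part. In every other case no finite ratio is possible over arbitrary inputs.

To see this, take requests $j,j'$ at time $0$ and servers $i,i'$ such that $i$ can serve both, while $i'$ can serve only $j$. Server $i$ has opportunities at times $1$ and $2$, with ages $B$ and $0$. Server $i'$ has one at time $3$, with age $0$. The second opportunity might be absent, so a scheme with a finite ratio must give the first to $j'$ almost surely. The third might be absent instead, so it must give the second to $j$. When all three occur, $j'$ has AoI at least $B$, whereas $\OPT\le5\gamma$. Since $B$ is arbitrary, the ratio is unbounded.

\section{Numerical Results}\label{sec:num}
The values below are evaluated from our formulas; no simulations are reported. Table~\ref{tab:ratio} lists the ratios of Theorem~\ref{thm:opt}. Randomization helps most when latency is cheap. As $\gamma\to0$, $c_\gamma$ grows like $1/(\gamma\ln(1/\gamma))$, while the deterministic ratio grows like $1/\gamma$.

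\begin{table}[h]
\centering
\caption{Optimal competitive ratios}\label{tab:ratio}
\begin{tabular}{l|ccccc}
$\gamma$ & 0.1 & 0.5 & 1 & 2 & 10\\\hline
Randomized & 4.69 & 2.37 & 2 & 1.80 & 1.63\\
Deterministic & 12 & 4 & 3 & 2.5 & 2.1
\end{tabular}
\end{table}

Table~\ref{tab:load} evaluates Eq.~\eqref{eq:poisson}. Accepting the first response gives an average AoI of $1/\lambda$, so the improvement ratio in the sense of~\cite{sang} tends to $1/(\lambda\Delta^*)$. The gain remains substantial above half load, where every $(n,k)$ scheme with $k\ge2$ is unstable.

\begin{table}[h]
\centering
\caption{Many-server limit with Poisson updates}\label{tab:load}
\begin{tabular}{l|ccccc}
$\rho$ & 0.1 & 0.25 & 0.5 & 0.75 & 0.9\\\hline
$\lambda\Delta^*$ & 0.052 & 0.137 & 0.307 & 0.538 & 0.744\\
Improvement & 19.3 & 7.30 & 3.26 & 1.86 & 1.34
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
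We studied the Pull model with many requests and no knowledge of the system. With full replication and schedule-independent delivery instants, serving the latest deadline first achieves the optimal competitive ratio for AoI plus weighted latency, and that ratio does not depend on the load. Waiting for more than one response is what makes a bounded ratio possible. Two questions remain open. One is whether the additive term in Theorem~\ref{thm:ifr} can be removed. The other is what can be achieved with overlapping replica sets when the servers are reliable and have spare capacity.

\end{document}
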